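\documentclass[onecolumn,aps]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Shannon capacity of regenerative channels with limited correction power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A regenerator improves a noisy line by adding a correction to the passing signal. We find how much Shannon capacity a given mean-square correction buys. For Gaussian spans and regenerators acting on blocks of unrestricted length, the capacity is determined exactly, for any number $R$ of regenerators and any limits on the signal and correction powers. With noise $\sigma^2$ and power $S$ in every span and correction power $D\le\sigma^2$, it tends on a long line to the positive part of $\frac12\ln[4D(S+\sigma^2)/(\sigma^2+D)^2]$. In the limit of high power with $\ln R\ll\sigma^2/D\ll R/\ln R$, the best regenerators acting on one real symbol at a time lose $\frac12\log_2(2\pi/e)\approx0.60$ bit against the best block regenerators. A filter of tangent shape attains this limit.
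\end{abstract}

\maketitle

In a linear transmission line the noise of all the spans adds up, and Shannon's formula for the additive white Gaussian noise (AWGN) channel \cite{Shannon} applies to the sum. If the signal is decoded and sent afresh after each span, the same formula applies to the noise of the worst span alone. Nonlinear in-line elements, such as all-optical regenerators, work between these two classical cases. Hard decisions were shown in \cite{TT} to raise the capacity above that of the linear line. Sorokina and Turitsyn \cite{ST} showed that a smooth filter can do so too, their example being the map $T(y)=y+\alpha\sin\beta y$.

This filter adds a correction $T(y)-y$ to the passing signal, and the correction may be much weaker than the one needed to erase the noise. This suggests treating the \emph{correction power}, the mean square of $T(y)-y$, as a resource alongside the signal power. What is the largest capacity that a given correction power can support, and what filter attains it?

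The general bounds known to us do not address this question. Cascades whose elements preserve energy and entropy obey the linear limit \cite{KYK}. Relays with a fixed block length \cite{NFT} have a capacity that, on a Gaussian line of fixed power and noise per span, decays to zero with length \cite{PW1}. A quadratic cost for altering a signal is familiar from Witsenhausen's control problem, whose vector form was solved to within a constant factor in \cite{Wits}. The cost of holding a distribution against noise was studied in \cite{Hold}, and the entropy production of binary memories in \cite{Tanabe}. Optimal transport, our main tool, has given converse bounds for interference channels \cite{PW2} and for the relay channel \cite{BWO}.

In this Letter we first solve the problem for block regenerators. The result is an exact capacity formula that joins the linear line to decode-and-forward and bounds every regenerator of the given correction power. The converse rests on a map that sends each signal to a point of the plane, preserves its power and does not increase distances. We then turn to symbol-by-symbol filters, which like those of \cite{ST} contain no decoder, and find their capacity in the limit of weak correction, high power and long lines.

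Consider a line of $R+1$ spans and $R$ regenerators carrying blocks of $n$ real symbols:
\[
V_0=X,\qquad Y_k=V_k+Z_k\quad(0\le k\le R),\qquad V_k=T_k(Y_{k-1})\quad(1\le k\le R).
\]
The $Z_k$ are independent white Gaussian noises of variance $N_k>0$ per symbol. The $T_k:\mathbb R^n\to\mathbb R^n$ are arbitrary measurable maps, which may use independent private randomness. Write $\langle A,B\rangle=\mathbb E(A\cdot B)/n$ and $\|A\|^2=\langle A,A\rangle$. The constraints are
\begin{equation}\label{con}
\|V_k\|^2\le S_k,\qquad \|V_k-Y_{k-1}\|^2\le D_k .
\end{equation}
Here $S_0$ and the $D_k$ are finite, while $S_1,\dots,S_R$ may be infinite. The capacity $C$ is the supremum of $I(X;Y_R)/n$ over all block lengths, inputs and regenerators that satisfy Eq.~\ref{con} to within $\varepsilon$, in the limit $\varepsilon\downarrow0$. The same quantity with $n=1$ is denoted by $C^{(1)}$. Information is in nats, and a supremum over an empty set is zero.

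We begin with \emph{block regenerators}. Call a \emph{path} any sequence of points $(a_k,u_k)$, $0\le k\le R$, with nonnegative coordinates and $u_0=0$, such that
\begin{equation}\label{path}
a_k^2+u_k^2\le S_k,\qquad (a_k-a_{k-1})^2+(u_k-w_{k-1})^2\le D_k,\qquad\text{where } w_k=\sqrt{u_k^2+N_k}.
\end{equation}
One may think of $a_k$ as the signal amplitude in span $k$, and of $u_k$ and $w_k$ as the noise amplitudes at its two ends. Our first result is the following. \emph{For all $R$, $N_k$, $S_k$ and $D_k$ as above,}
\begin{equation}\label{main}
C=\max_{\rm paths}\ \min_{0\le k\le R}\ \frac12\ln\Big(1+\frac{a_k^2}{w_k^2}\Big).
\end{equation}

To see that this rate is \emph{achievable}, fix a path and a positive rate below its value. There are codes of that rate, with codewords on the sphere $|c|^2=n$, whose error probability tends to zero on the AWGN channel of signal-to-noise ratio (SNR) $\min_k a_k^2/w_k^2$, and hence at any higher SNR \cite{Shannon}. Send $X=a_0c$. Regenerator $k$ decodes an estimate $\hat c$ and rescales the codeword and the residual noise separately:
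\[
V_k=a_k\hat c+\frac{u_k}{w_{k-1}}\,(Y_{k-1}-a_{k-1}\hat c).
\]
Compare this with an ideal line in which $\hat c$ is always replaced by $c$. There $Y_k=a_kc+w_kG_k$, with $G_k$ standard Gaussian and independent of $c$, so the powers in Eq.~\ref{con} equal the left sides of Eq.~\ref{path}. The two lines coincide unless some decoder errs on the ideal line, an event of vanishing probability. In both lines all signals are bounded by a constant times $\sqrt n+\sum_j|Z_j|$. By the Cauchy--Schwarz inequality, that event therefore changes the powers by $o(1)$. Fano's inequality at the receiver gives the chosen rate.

The \emph{converse} must cover signals that have no such splitting into a codeword and Gaussian noise. We construct a substitute for the splitting. For a square-integrable vector $A$, jointly distributed with $X$, put
\[
A^{(s)}=A+\sqrt s\,G,\qquad \mathcal N_A(s)=\frac1{2\pi e}\exp\Big[\frac2n\,h(A^{(s)}|X)\Big],\qquad s>0,
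\]
where $G$ is an independent standard Gaussian vector and $h$ is differential entropy. The conditional entropy power inequality and the Gaussian maximum of entropy \cite{Stam} give
\begin{equation}\label{epi}
\mathcal N_A(s)\ge s,\qquad \mathcal N_A(s+t)\ge\mathcal N_A(s)+t,\qquad
\frac1nI(X;A^{(s)})\le\frac12\ln\frac{\|A\|^2+s}{\mathcal N_A(s)} .
\end{equation}
The function $\mathcal N_A$ is continuous, since it increases while $\mathcal N_A(s)/s=\exp[2I(A;A^{(s)}|X)/n]$ does not.

We also use the evolution variational inequality of Erbar, Kuwada and Sturm \cite{EKS}. Let $\mu,\nu$ be laws on $\mathbb R^n$ with finite second moments and $h(\nu)>-\infty$. Let $\mu_r$ be $\mu$ convolved with white Gaussian noise of variance $r$, and let $W_2^2(\mu,\nu)$ be the least mean squared distance over all couplings of $\mu$ and $\nu$. Then, for $0\le r_0<r_1$,
\begin{equation}\label{evi}
W_2^2(\mu_{r_1},\nu)-W_2^2(\mu_{r_0},\nu)\le n\int_{r_0}^{r_1}\Big(1-e^{[h(\nu)-h(\mu_r)]/n}\Big)dr .
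\end{equation}
This is their Theorem 3.17 in integrated form, for curvature zero and dimension $n$; their time variable is $r/2$. Apply it to the laws of $A$ and $B$ given $X=x$, drop the first term, and average over $x$ using Jensen's inequality. Whenever $h(B|X)>-\infty$ we obtain, for any joint realization,
\begin{equation}\label{cevi}
\|A^{(r_0)}-B\|^2\ge\int_{r_0}^{r_1}\Big(e^{[h(B|X)-h(A^{(r)}|X)]/n}-1\Big)dr .
\end{equation}

Now fix a line and a number $\gamma>1$ with $\frac n2\ln\gamma<I(X;Y_R)$. Consider square-integrable vectors $A$ with $I(X;A)>\frac n2\ln\gamma$. By data processing, these include all the $V_k$ and $Y_k$. By Eq.~\ref{epi}, the function $\gamma\mathcal N_A(s)-\|A\|^2-s$ increases at rate at least $\gamma-1$. It is negative for small $s$, because lower semicontinuity of mutual information gives $I(X;A^{(s)})>\frac n2\ln\gamma$ there. Hence it has a unique zero $\tau>0$, which we call the \emph{noise margin} of $A$. Put $v=\mathcal N_A(\tau)$ and define
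\[
P(A)=(a,u)=\Big(\sqrt{(\gamma-1)v},\ \sqrt{v-\tau}\Big).
\]
This map has four properties.

(i) We have $a^2+u^2=\gamma v-\tau=\|A\|^2$, and $a^2>(\gamma-1)u^2$.

(ii) The input has $u=0$, since $\mathcal N_X(s)=s$.

(iii) Span $k$ leaves $a$ unchanged and adds $N_k$ to $u^2$. Indeed, $\mathcal N_{Y_k}(s)=\mathcal N_{V_k}(s+N_k)$ and $\|Y_k\|^2=\|V_k\|^2+N_k$, so the margin falls by $N_k$ and $v$ stays the same.

(iv) \emph{The map does not increase distances:}
\begin{equation}\label{contr}
|P(A)-P(B)|\le\|A-B\| .
\end{equation}

To prove (iv), note that by (i) it is equivalent to $\langle A,B\rangle\le P(A)\cdot P(B)$. Multiplying $B$ by a positive constant multiplies $P(B)$ by the same constant, and so leaves this form of the inequality unchanged. We may therefore assume that $A$ and $B$ have the same $v$. Let $s$ and $t$ be their margins. If $s=t$ the two points coincide, so suppose that $s>t$. Set
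\[
\lambda=\sqrt{\frac{v-s}{v-t}}\in[0,1),\qquad r_0=\lambda^2t,\qquad\text{so that}\quad v-s+r_0=\lambda^2v .
\]
Form $A^{(r_0)}$ and $B^{(t)}$ with the same vector $G$. Then
\[
\|A^{(r_0)}-B^{(t)}\|^2=\|A-B\|^2+(1-\lambda)^2t .
\]
On the other hand, $\mathcal N_B(t)=v$, and Eq.~\ref{epi} gives $\mathcal N_A(r)\le v-s+r$ for $r\le s$. Eq.~\ref{cevi} with $B^{(t)}$ in place of $B$ yields
\[
\|A^{(r_0)}-B^{(t)}\|^2\ge\int_{r_0}^{s}\Big(\sqrt{\frac v{v-s+r}}-1\Big)dr=(1-\lambda)^2v .
\]
Subtracting, $\|A-B\|^2\ge(1-\lambda)^2(v-t)=(\sqrt{v-t}-\sqrt{v-s})^2$, which is Eq.~\ref{contr}.

By (i)--(iv), the points $(a_k,u_k)=P(V_k)$ satisfy Eq.~\ref{path} to within $\varepsilon$. Moreover $P(Y_k)=(a_k,w_k)$, so $1+a_k^2/w_k^2>\gamma$ for every $k$. If $C>0$, we can let $\varepsilon\downarrow0$ and $\frac12\ln\gamma\uparrow C$. The points stay bounded, and any subsequential limit is a path of value at least $C$. If $C=0$ the converse is trivial. This proves Eq.~\ref{main}.

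The formula becomes explicit for \emph{equal spans}, with $N_k=\sigma^2$, $S_k=S$ and $D_k=D\le\sigma^2$. Define
\begin{equation}\label{rec}
v_0=\sigma^2,\qquad v_k=\big(\sqrt{v_{k-1}}-\sqrt D\big)^2+\sigma^2 .
\end{equation}
This sequence is nondecreasing. Every path has $u_k\ge w_{k-1}-\sqrt D$, hence $w_k^2\ge v_k$ by induction, and it has $a_R^2+w_R^2\le S+\sigma^2$. When $v_R\le S+\sigma^2$, both bounds are attained by the path $a_k^2=S+\sigma^2-v_R$, $u_k^2=v_k-\sigma^2$. Writing $\ln^+$ for the positive part of the logarithm, we get
\begin{equation}\label{equal}
C=\frac12\ln^+\frac{S+\sigma^2}{v_R},\qquad
\lim_{R\to\infty}C=\frac12\ln^+\frac{4D\,(S+\sigma^2)}{(\sigma^2+D)^2}.
\end{equation}
For the limit, let $D>0$ and $\kappa=\sigma^2/D$. Eq.~\ref{rec} has the fixed point $v_\infty=(\sigma^2+D)^2/(4D)$, and on $[\sigma^2,v_\infty]$ its slope lies between $0$ and $1-2/(\kappa+1)$. Therefore
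\begin{equation}\label{relax}
0\le1-v_R/v_\infty\le e^{-2R/(\kappa+1)} .
\end{equation}
At $D=0$ we have $v_R=(R+1)\sigma^2$, the noise of the linear line. At $D=\sigma^2$ we have $v_R=\sigma^2$, as for decode-and-forward. In between, a correction of one tenth of the span noise holds the effective noise of an arbitrarily long line to that of about three spans. The block length grows before $R$ does, so there is no conflict with \cite{PW1}.

In \cite{ST} only the input power is limited. With that convention every path has $a_R\le\sqrt S+R\sqrt D$, and the choice $a_k=\sqrt S$ is allowed. The gain over the linear line therefore tends, as $S\to\infty$, to
\begin{equation}\label{gain}
\Delta C=\frac12\ln\frac{(R+1)\sigma^2}{v_R}.
\end{equation}
Taking $D=\alpha^2\le\sigma^2$, this bounds the high-SNR gain per quadrature of the sine map for every $\beta$ and every input distribution.

Next we consider \emph{symbol-by-symbol filters}, again with $N_k=\sigma^2$, $S_k=S$ and $D_k=D$. Our second result is the following. \emph{Let $R\to\infty$, with $\kappa=\sigma^2/D$ and $S$ varying so that}
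\begin{equation}\label{regime}
\frac{\kappa}{\ln R}\to\infty,\qquad\frac{\kappa\ln R}{R}\to0,\qquad\frac{SD}{\sigma^4}\to\infty .
\end{equation}
\emph{Then}
\begin{equation}\label{scalar}
C^{(1)}=\frac12\ln\frac{2e\,SD}{\pi\sigma^4}+o(1)=C-\frac12\ln\frac{2\pi}e+o(1).
\end{equation}
The second equality follows from Eqs.~\ref{equal} and \ref{relax}. To prove the first, measure amplitudes in units of $\sigma^2/\sqrt D$. Then $\sigma^2=1/\kappa$, $D=\sigma^4$ and $S\to\infty$, and the claim reads $C^{(1)}=\frac12\ln(2\pi eS)-\ln\pi+o(1)$. Below, $J$ denotes Fisher information. We use de Bruijn's identity $\frac d{ds}h(A^{(s)})=\frac12J(A^{(s)})$, its conditional form, and the fact that added noise does not increase $J$ \cite{Stam}.

We first construct the \emph{optimal filter}. Let $\mu$ have density $p(y)=\frac2\pi\cos^2y$ on $|y|<\pi/2$. Since $J(\mu)=4$, we have $h(\mu_r)-h(\mu)\le2r$. Eq.~\ref{evi} with $\nu=\mu$ then gives
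\[
W_2^2(\mu_{\sigma^2},\mu)\le\int_0^{\sigma^2}2r\,dr=D .
\]
Take a guard distance $g=\sigma\sqrt{8\ln R}$, which tends to zero by Eq.~\ref{regime}, and an alphabet of spacing $d=\pi+2g$. Let $\tilde\mu$ be $\mu_{\sigma^2}$ reduced modulo $d$ to $[-d/2,d/2)$. Let $\Theta$ be the increasing map that carries $\tilde\mu$ to $\mu$. At every node use the same filter,
\[
T(jd+y)=jd+\Theta(y),\qquad j\in\mathbb Z,\quad -d/2\le y<d/2 .
\]
Both laws are symmetric, so $\Theta$ is odd and couples their absolute values optimally. These absolute values are the images of $\mu_{\sigma^2}$ and $\mu$ under the $1$-Lipschitz map $y\mapsto{\rm dist}(y,d\mathbb Z)$. It follows that $\int(\Theta(y)-y)^2d\tilde\mu\le D$.

Send $X=dK_0+U_0$. Here $U_0$ has law $\mu$, and $dK_0$ is an independent centered Gaussian variable of variance $(\sqrt S-2d)^2$ rounded to $d\mathbb Z$. By induction $V_k=dK_k+U_k$, where $U_k$ has law $\mu$ and $K_{k+1}$ is the index of the cell containing $Y_k$. Thus every correction power is at most $D$.

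The increment $|K_{k+1}-K_k|$ is at most $|Z_k|/g$, and it vanishes if $|Z_k|<g$. Its mean square is therefore at most $e^{-g^2/(2\sigma^2)}=R^{-4}$ for $R\ge2$, and $\|K_k-K_0\|\le(R+1)/R^2$ for all $k\le R+1$. This gives $\|V_k\|^2\le S$. An integer variable whose mean square tends to zero has vanishing entropy, so
\[
I(X;Y_R)\ge H(K_0)-H(K_{R+1}-K_0)\ge\frac12\ln\big[2\pi e(\sqrt S-2d)^2\big]-\ln d-o(1).
\]
This is the lower bound in Eq.~\ref{scalar}.

On compact subsets of $(-\pi/2,\pi/2)$ the distribution function of $\tilde\mu$ differs from that of $\mu$ by $\sigma^2p'/2+O(\sigma^4)$. Hence $\Theta(y)=y-\sigma^2\tan y+O(\sigma^4)$ there. In the original units, the filter inside the central cell and the alphabet spacing are
\begin{equation}\label{tan}
T(y)\simeq y-\sqrt D\,\tan\frac{\sqrt D\,y}{\sigma^2},\qquad d\simeq\frac{\pi\sigma^2}{\sqrt D}.
\end{equation}
The tangent is the drift of a Brownian motion conditioned to stay in an interval \cite{Knight}, and Fisher information as the cost of holding a density goes back to \cite{DV}. What remains to be shown is that no other filter, periodic or not, retains more information.

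The \emph{upper bound} uses the following inequality. Let $Y=A^{(s)}$ be a real variable with $s>0$ and $\mathbb EY^2\le Q$. Put $\Phi(Y)=J(Y|X)-J(Y)\ge0$. Then, for every $L\ge1$,
\begin{equation}\label{static}
I(X;Y)\le\ln\Big[\sqrt{2\pi e}\,(\sqrt Q+L)\Big(\frac1{\pi\sqrt e}+\frac3L\Big)\Big]+\frac1L+\frac{J(Y|X)}8+28L^6\,\Phi(Y).
\end{equation}
The quantity $\Phi/2$ is the rate at which further noise destroys information. The idea is that when it is small, the information is carried by cells separated by near-zeros of the density, and narrow cells require a large $J$.

To prove Eq.~\ref{static}, cut the axis into windows with index $M=\lfloor Y/L\rfloor$. A point drawn uniformly from the window of $Y$ lies within $L$ of $Y$ and has entropy $H(M)+\ln L$. Hence
\begin{equation}\label{window}
I(X;Y)\le H(M)+I(X;Y|M)\le\ln\frac{\sqrt{2\pi e}\,(\sqrt Q+L)}L+I(X;Y|M).
\end{equation}
Fix a window $m$, and let integrals over $y$ run over it. Define the positive functions, smooth in $y$,
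\[
\psi(x,y)^2=\frac{p(y|x)}{\Pr(M=m)},\qquad\rho(y)^2=\int\psi^2dP_X,\qquad\omega=\frac\psi\rho .
\]
Thus $\rho^2$ is the density of $Y$ given the window, and $\omega(\cdot,y)^2$ is the posterior density of $X$ with respect to $P_X$. With primes denoting $y$-derivatives, put
\[
F=\iint\rho^2\omega'^2\,dP_X\,dy,\qquad E=\iint\psi'^2\,dP_X\,dy=\int\rho'^2dy+F .
\]
The cross term in the last equality vanishes because $\int\omega^2dP_X=1$. Averaged over windows, $E$ and $F$ give $J(Y|X)/4$ and $\Phi(Y)/4$. In view of Eq.~\ref{window}, it suffices to show that
\begin{equation}\label{local}
I(X;Y|M=m)\le\frac E2+\ln\Big(3+\frac L{\pi\sqrt e}\Big)+\frac1L+112L^6F .
\end{equation}

We use repeatedly the fact that mutual information is at most the mean relative entropy of the posterior with respect to any fixed density. Let $b=\int\max_y\psi^2\,dP_X$. Since $\max_y\psi^2\le L^{-1}\int\psi^2dy+2\int|\psi\psi'|dy$, we have $\rho^2\le b\le L^{-1}+2\sqrt E$. For the density $q=\max_y\psi^2/b$,
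\begin{equation}\label{crude}
\int\omega^2\ln(\omega^2/q)\,dP_X\le\ln(b/\rho^2).
\end{equation}
Averaging with weight $\rho^2$ and using Jensen's inequality gives $I(X;Y|M=m)\le\ln(bL)\le\ln(1+2L\sqrt E)$. For $E\ge9$ this implies Eq.~\ref{local}, because then $2\sqrt E\le e^{E/2}/(\pi\sqrt e)$. So assume $E<9$, in which case $b\le7$.

Set $\delta=1/(4L^2)$. Let $\Omega_1,\Omega_2,\dots$ be the component intervals of $\{\rho>\delta\}$ in the window, with lengths $\ell_i$. Using independent randomness, give $Y=y\in\Omega_i$ the label $\Lambda=i$ with probability $(1-\delta/\rho(y))^2$. In all other cases put $\Lambda=0$. Let $p_i$ be the probability of label $i$ given the window. Then
\[
I(X;Y|M=m)\le H(\Lambda|M=m)+\sum_{i\ge0}p_i\,I(X;Y|M=m,\Lambda=i),
\]
and we bound three contributions in turn.

First, $p_i=\int_{\Omega_i}(\rho-\delta)^2dy$ for $i\ge1$. On all but at most two of the intervals, $\rho-\delta$ vanishes at both ends. For these, Wirtinger's inequality gives $p_iz_i^2\le\int_{\Omega_i}\rho'^2dy$ with $z_i=\pi/\ell_i$. Put $z_i=0$ for the other labels, of which there are at most three. The Gibbs inequality and the bound $e^{-z^2/2}\le1/(z\sqrt e)$ yield
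\[
H(\Lambda|M=m)\le\frac12\sum_ip_iz_i^2+\ln\sum_ie^{-z_i^2/2}\le\frac E2+\ln\Big(3+\frac L{\pi\sqrt e}\Big).
\]

Second, the label $0$ carries the density $\rho^2-(\rho-\delta)_+^2\le2\delta\rho$. By Eq.~\ref{crude}, its term is at most $2\delta\int\rho\ln(7/\rho^2)\,dy\le4\delta L=1/L$.

Third, for $i\ge1$ compare the posterior with $q_i=\ell_i^{-1}\int_{\Omega_i}\omega^2dy$. The logarithmic Sobolev inequality on an interval \cite{BGL} states that, for each $x$,
\[
\int_{\Omega_i}\omega^2\ln(\omega^2/q_i)\,dy\le\frac{2\ell_i^2}{\pi^2}\int_{\Omega_i}\omega'^2dy .
\]
On $\Omega_i$ we have $(\rho-\delta)^2\le7$ and $\rho>\delta$, so these terms add up to at most $7L^2\delta^{-2}F=112L^6F$. This proves Eq.~\ref{local}, and with it Eq.~\ref{static}.

Finally, we average Eq.~\ref{static} along an arbitrary line with $n=1$. Put $Q=S+\sigma^2$, $h_k=h(Y_k|X)$ and $I_k=I(X;Y_k)$. Apply Eq.~\ref{cevi} to $A=V_k$ and $B=Y_{k-1}$ on $[0,\sigma^2]$, and use $e^z-1\ge z$ and de Bruijn's identity. This gives
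\[
D\ge\sigma^2(h_{k-1}-h_k)+\frac12\int_0^{\sigma^2}s\,J(V_k^{(s)}|X)\,ds .
\]
The same identity and data processing give
\[
\frac12\int_0^{\sigma^2}\Phi(V_k^{(s)})\,ds\le I_{k-1}-I_k .
\]
Let a bar denote the average over $k$ uniform in $\{1,\dots,R\}$ and over $s$ with density $2s/\sigma^4$ on $(0,\sigma^2)$. The sums over $k$ telescope, so that
\[
\overline{J(V_k^{(s)}|X)}\le4+\frac{4\kappa}R(h_R-h_0),\qquad\overline{\Phi(V_k^{(s)})}\le\frac{4\kappa}R(I_0-I_R).
\]
Both differences on the right are at most $\frac12\ln(Q/\sigma^2)-I_R$. If $I_R\le\frac12\ln Q$, the desired upper bound already holds, since $2e/\pi>1$. Otherwise both differences are at most $\frac12\ln\kappa$. By Eq.~\ref{regime}, the two averages are then at most $4+o(1)$ and $o(1)$, uniformly over lines.

Each $V_k^{(s)}$ has power at most $Q$ and satisfies $I(X;V_k^{(s)})\ge I_R$. Averaging Eq.~\ref{static} therefore gives, for fixed $L$,
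\[
I_R\le\frac12\ln(2\pi eS)+\ln\Big(\frac1{\pi\sqrt e}+\frac3L\Big)+\frac12+\frac1L+o(1).
\]
These estimates are continuous in $S$ and $D$, so the tolerance $\varepsilon$ has no effect. Letting $L\to\infty$ completes the proof of Eq.~\ref{scalar}.

We have determined the capacity of a Gaussian regenerative line with block regenerators as a function of their correction power. On equal spans, each span adds its noise in power and each optimal regenerator subtracts its correction in amplitude. In the regime of Eq.~\ref{regime}, identical symbol-by-symbol filters of the form of Eq.~\ref{tan} fall short of this capacity by about $0.60$ bit per real symbol, and no such scalar filter does asymptotically better. We have not determined the scalar capacity outside that regime, nor the corresponding loss at fixed $n\ge2$, which includes joint processing of the two quadratures.

\begin{thebibliography}{99}
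\bibitem{Shannon} C. E. Shannon, Bell Syst. Tech. J. \textbf{27}, 379 (1948); \textbf{38}, 611 (1959).
\bibitem{TT} K. S. Turitsyn and S. K. Turitsyn, Opt. Lett. \textbf{37}, 3600 (2012).
\bibitem{ST} M. A. Sorokina and S. K. Turitsyn, \emph{Shannon capacity of nonlinear regenerative channels}, arXiv preprint (2013); see also Nat. Commun. \textbf{5}, 3861 (2014).
\bibitem{KYK} G. Kramer, M. I. Yousefi, and F. R. Kschischang, arXiv:1503.07652.
\bibitem{NFT} U. Niesen, C. Fragouli, and D. Tuninetti, IEEE Trans. Inf. Theory \textbf{53}, 4039 (2007); R. Subramanian, B. N. Vellambi, and I. Land, arXiv:1301.6255.
\bibitem{PW1} Y. Polyanskiy and Y. Wu, \emph{Dissipation of information in channels with input constraints}, arXiv:1405.3629.
\bibitem{Wits} P. Grover and A. Sahai, Int. J. Syst. Control Commun. \textbf{2}, 197 (2010). The original problem is in H. S. Witsenhausen, SIAM J. Control \textbf{6}, 131 (1968).
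\bibitem{Hold} J. M. Horowitz, K. Zhou, and J. L. England, arXiv:1703.04722; D. S. Pavlichin, Y. Quek, and T. Weissman, arXiv:1907.01582.
\bibitem{Tanabe} K. Tanabe, \emph{Thermodynamic limits of information storage under persistent noise}, arXiv:2611.35518.
\bibitem{PW2} Y. Polyanskiy and Y. Wu, \emph{Wasserstein continuity of entropy and outer bounds for interference channels}, arXiv:1504.04419.
\bibitem{BWO} Y. Bai, X. Wu, and A. \"Ozg\"ur, arXiv:2008.10249.
\bibitem{Stam} A. J. Stam, Inf. Control \textbf{2}, 101 (1959); A. El Gamal and Y.-H. Kim, \emph{Network Information Theory} (Cambridge University Press, 2011), Ch.~2.
\bibitem{EKS} M. Erbar, K. Kuwada, and K.-T. Sturm, Invent. Math. \textbf{201}, 993 (2015), arXiv:1303.4382.
\bibitem{Knight} F. B. Knight, Trans. Amer. Math. Soc. \textbf{143}, 173 (1969).
\bibitem{DV} M. D. Donsker and S. R. S. Varadhan, Commun. Pure Appl. Math. \textbf{28}, 1 (1975).
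\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators} (Springer, 2014), Sec.~5.7.
\end{thebibliography}

\end{document}
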